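# Iterated Gradient Ascent Is a Marginal Best Response: A Proof by Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich, Riley, Bowling, and Blum showed that a player who uses continuous-time Iterated Gradient Ascent (IGA) in a finite game has total regret at most 1, and so is a marginal best response. In this paper, we derive their theorem, with the same constant, from one observation: the nearest probability distribution to a point cannot be brought nearer by moving probability from one action to another. The proof needs neither their projection routine nor their division of the path into faces. It also avoids the cones and projection theorems of later proofs.

## 1 Introduction

Following the gradient of one's reward is among the most natural ways to learn in a repeated game. Kearns, Mansour, and Singh (2000) studied this rule for two players with two actions each. Zinkevich, Riley, Bowling, and Blum (n.d.), whom we call ZRBB, extended it to all finite games. Their main theorem says that in continuous time its average regret at time $T$ is at most $1/T$.

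The difficulty in this theorem is the boundary of the simplex, where the gradient must be corrected to keep probabilities nonnegative. ZRBB handle the correction one face at a time, and later authors handle it with convex analysis. Here, we compare two actions at a time. The correction never favors an action in use over any other action, and averaging this fact gives the theorem. The potential function that appears is the one found by ZRBB. What we simplify is the route to it.

We begin with the definitions needed to state the result.

### 1.1 Games and Rewards

Fix one player in a finite game with any number of players. Suppose that this player has $m$ actions, that the others have $n$ joint actions, and that $R$ is the player's $m\times n$ reward matrix. Write

$$\Delta_m=\Big\{\mathbf a\in\mathbb R^m:\ a_j\ge 0\text{ for all }j,\ \sum_j a_j=1\Big\}.$$

At time $t$ the player uses $\mathbf a(t)\in\Delta_m$, and the others use a possibly correlated distribution $\mathbf b(t)\in\Delta_n$. Define $\mathbf v(t)=R\,\mathbf b(t)$. Action $j$ then earns $v_j(t)$, and the player earns $\sum_j a_j(t)v_j(t)$.

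We assume only that $\mathbf b$ is measurable. This includes the "doubly integrable" opponents of ZRBB. The argument applies to each path of play separately, so the others may react to the player in any way.

### 1.2 Regret

The loss for not having played action $k$ throughout $[0,T]$ is

$$L_k(T)=\int_0^T\Big(v_k(t)-\sum_j a_j(t)v_j(t)\Big)\,dt.$$

**Definition 1** *The total regret at time $T$ is $\max_k L_k(T)$, and the average regret is $\max_k L_k(T)/T$. Play is a marginal best response if the limit superior of the average regret is at most zero.*

The loss against a fixed mixed strategy is a weighted average of the $L_k(T)$, so allowing mixed strategies does not change the maximum. As in ZRBB, the requirement is one-sided, since a learner may outperform every fixed strategy.

## 2 Related Work

### 2.1 The Original Proof

ZRBB inspect a program that projects onto the simplex, and use it to split the correction into a uniform part and a part carried by unused actions. They cut the path into time intervals of constant support. On each interval they bound the loss by the change in half the squared distance to a fixed strategy, and they then add the bounds. The cutting needs further justification, because changes of support can accumulate in finite time.

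### 2.2 Proofs from Convex Analysis

Zinkevich (2003) analyzed the discrete algorithm on a general convex set, using the theorem that projection does not increase the distance to any point of the set. In continuous time, IGA is also known as the projection dynamic (see Lahkar & Sandholm, 2008).

The shortest proofs we know of its regret bound are those of Sorin (2024) and of Abdelraouf, Piliouras, and Shamma (2025, Theorem 2), and these are the closest earlier work. They describe the velocity by a variational inequality or as the projection of $\mathbf v$ onto a tangent cone, and then differentiate the squared distance. The second paper also notes that pure comparison strategies suffice. We compare these proofs with ours in Section 5.

Kwon and Mertikopoulos (2017) bound the regret of projecting the *cumulative* reward vector, a rule that differs from IGA at the boundary. Ahunbay (2024) and Soleymani, Farina, and Jaillet (2026) extend the potential method to richer kinds of regret.

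### 2.3 Exchange Arguments

Testing an allocation by moving a little of it between two uses is a classical idea. Lemma 1 below is the quadratic case of Gibbs' lemma (see Danskin, 1967), and it carries the same information as the splitting that ZRBB obtain from their program. We prove it directly. No result cited in this section is used in our proof.

## 3 Iterated Gradient Ascent

### 3.1 One Step

The gradient of the player's reward with respect to $\mathbf a$ is $\mathbf v$. With step size $\eta>0$, IGA moves from $\mathbf a$ to $\mathbf c=\mathbf a+\eta\mathbf v$, and then to the point $P(\mathbf c)$ of $\Delta_m$ nearest to $\mathbf c$ in Euclidean distance. We need one fact about the second move.

**Lemma 1** *Let $\mathbf p=P(\mathbf c)$ and $\mathbf w=\mathbf p-\mathbf c$. If $p_j>0$, then $w_j\le w_k$ for every $k$.*

**Proof:** Let $k\ne j$ and $0<\varepsilon\le p_j$. Moving probability $\varepsilon$ from $j$ to $k$ keeps $\mathbf p$ in $\Delta_m$, and changes its squared distance from $\mathbf c$ by $2\varepsilon(w_k-w_j+\varepsilon)$. Since $\mathbf p$ is nearest, $w_k-w_j+\varepsilon\ge0$. Let $\varepsilon\to0$. ∎

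### 3.2 Continuous Time

The continuous algorithm is obtained by making the step infinitesimal. We write out the update equation of ZRBB with this limit made explicit.

**Definition 2** *The player uses IGA if $\mathbf a:[0,\infty)\to\Delta_m$ is absolutely continuous on bounded intervals and, for almost every $t$,*

$$\dot{\mathbf a}(t)=\mathbf v(t)+\mathbf u(t),\qquad \mathbf u(t)=\lim_{\eta\downarrow0}\frac{P(\mathbf c_\eta)-\mathbf c_\eta}{\eta},\qquad \mathbf c_\eta=\mathbf a(t)+\eta\,\mathbf v(t).\tag{1}$$

Absolute continuity just says that $\mathbf a$ is the integral of its velocity. The initial strategy is arbitrary.

## 4 Regret of IGA

**Theorem 1 (ZRBB)** *Against any measurable $\mathbf b$, a player using IGA has total regret at most $1$ at every time $T>0$. Hence its average regret is at most $1/T$, and its play is a marginal best response.*

The idea is that if $k$ earns more than an action $j$ in use, then $a_k$ gains on $a_j$ at a rate no smaller than the difference in their rewards.

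**Proof of Theorem 1:** Fix an action $k$ and a time at which (1) holds. Suppose $a_j>0$. Since $P(\mathbf c_\eta)\to\mathbf a$, Lemma 1 applies to $j$ for all small $\eta$, and so $u_j\le u_k$. By (1), this says

$$v_k-v_j\ \le\ \dot a_k-\dot a_j\qquad\text{whenever }a_j>0.\tag{2}$$

Multiply by $a_j$ and sum over $j$. Unused actions contribute nothing, so

$$v_k-\sum_j a_jv_j\ \le\ \dot a_k-\sum_j a_j\dot a_j\ =\ \frac{d}{dt}\Big(a_k-\frac12\sum_j a_j^2\Big).\tag{3}$$

The quantity in parentheses is absolutely continuous. It is at least $-\frac12$, because $\sum_j a_j^2\le1$, and it is at most $a_k-\frac12a_k^2\le\frac12$. Integrating (3) over $[0,T]$ therefore gives $L_k(T)\le1$. ∎

ZRBB also phrase the conclusion in terms of the time-averaged joint distribution of play. The player's regret under that distribution equals its average regret, and regret is a continuous function on the compact set of joint distributions. Thus every limit point has regret at most zero, and the averages approach the set of marginal best responses for the player.

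## 5 Relating This Proof to Earlier Ones

### 5.1 What Has Been Removed

Starting from the algorithm (1), the proof by cones takes four steps:

1. Identify the limiting velocity with the projection of $\mathbf v$ onto the tangent cone of $\Delta_m$ at $\mathbf a$.
2. Apply Moreau's decomposition to conclude that $\mathbf v-\dot{\mathbf a}$ lies in the polar of that cone.
3. Identify the polar with the normal cone, obtaining $(\mathbf v-\dot{\mathbf a})\cdot(\mathbf x-\mathbf a)\le0$ for all $\mathbf x\in\Delta_m$.
4. Integrate.

In our proof, the exchange in Lemma 1 and a weighted sum replace the first three steps.

Abdelraouf, Piliouras, and Shamma take step 1 as their definition, and the exchange replaces steps 2 and 3 there too. In their setting, $\dot{\mathbf a}$ is the vector nearest to $\mathbf v$ among those that sum to zero and are nonnegative on unused actions. If $a_j>0$, moving $\varepsilon$ from $\dot a_j$ to $\dot a_k$ gives another such vector. The computation in Lemma 1, with $\mathbf w=\dot{\mathbf a}-\mathbf v$, then gives (2).

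Another short route is to differentiate the one-step inequality of Zinkevich (2003) at $\eta=0$. That route rests on the theorem that projection does not increase distances. The usual proof of that theorem begins with a perturbation argument like Lemma 1, whereas we use the perturbation directly.

The gain is thus in the number of steps and prerequisites between the algorithm and the theorem. The underlying inequality is not new: (2) is the inequality of step 3 along the edge directions of the simplex. If one adopts step 3 as the definition of the algorithm, then only the integration is left, and we do not shorten that.

### 5.2 What Cannot Be Changed

The function in (3) is

$$\Phi_k(\mathbf a)=a_k-\frac12\sum_j a_j^2=\frac{1-|\mathbf a-\mathbf e_k|^2}{2},$$

where $\mathbf e_k$ is the pure strategy $k$. Up to sign and an additive constant, it is the potential of ZRBB. One might hope for an easier potential, such as a linear one. The following observation, which Theorem 1 does not need, rules this out.

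**Proposition 1** *Let $m=n\ge2$ and $R=mI$. In this game the total regret of IGA can equal $1$. Moreover, if $\Psi:\Delta_m\to\mathbb R$ satisfies $L_k(T)\le\Psi(\mathbf a(T))-\Psi(\mathbf a(0))$ for all $T$ on all IGA paths, then $\Psi-\Phi_k$ is constant.*

**Proof:** Given $\mathbf p,\mathbf q\in\Delta_m$, let the opponent play $(\vec1+\mathbf q-\mathbf p)/m\in\Delta_m$ on $[0,1]$, so that $\mathbf v=\vec1+\mathbf q-\mathbf p$. Put $\mathbf a(t)=\mathbf p+t(\mathbf q-\mathbf p)$. After time 1, let the opponent play uniformly and let $\mathbf a$ stay at $\mathbf q$.

For each $t\neq1$ and all small $\eta$, we have $\mathbf c_\eta=\mathbf a(t+\eta)+\eta\vec1$. Since $\vec1$ is perpendicular to the simplex, $P(\mathbf c_\eta)=\mathbf a(t+\eta)$. Hence (1) holds with $\mathbf u=-\vec1$. It follows that (2) and (3) are equalities, and

$$L_k(1)=\Phi_k(\mathbf q)-\Phi_k(\mathbf p).$$

Taking $\mathbf q=\mathbf e_k$ and $\mathbf p=\mathbf e_j$ with $j\ne k$ gives $L_k(1)=1$. The hypothesis on $\Psi$ gives $(\Psi-\Phi_k)(\mathbf p)\le(\Psi-\Phi_k)(\mathbf q)$ for all $\mathbf p$ and $\mathbf q$, so $\Psi-\Phi_k$ is constant. ∎

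## 6 Future Work

Our argument is specific to the simplex, whereas the proofs from convex analysis cover every compact convex strategy set. It is natural to ask which other strategy sets admit an equally simple exchange. Also, we have considered only one player's regret, and have not addressed the question of ZRBB about Nash equilibrium values in self-play.

## 7 Conclusion

The regret bound for IGA follows from a comparison of two actions. The nearest-point rule gives inequality (2), and its average under the player's own strategy bounds the rate of loss by the derivative of a quantity confined to $[-\frac12,\frac12]$. This proves the theorem of ZRBB, with its sharp constant, for every finite game, every initial strategy, and every measurable opponent.

## Bibliography

Abdelraouf, H., Piliouras, G., and Shamma, J. S. (2025). Passivity, No-Regret, and Convergent Learning in Contractive Games. arXiv:2503.22850.

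Ahunbay, M. Ş. (2024). First-Order (Coarse) Correlated Equilibria in Non-Concave Games. arXiv:2403.18174.

Danskin, J. M. (1967). *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer.

Kearns, M., Mansour, Y., and Singh, S. (2000). Nash Convergence of Gradient Dynamics in General-Sum Games. In *Uncertainty in Artificial Intelligence*.

Kwon, J. and Mertikopoulos, P. (2017). A Continuous-Time Approach to Online Optimization. *Journal of Dynamics and Games* 4, 125–148.

Lahkar, R. and Sandholm, W. H. (2008). The Projection Dynamic and the Geometry of Population Games. *Games and Economic Behavior* 64, 565–590.

Soleymani, A., Farina, G., and Jaillet, P. (2026). Exact-Form Regret for Gradient Descent, Mirror Descent and Follow-the-Regularized-Leader. arXiv:2609.09466.

Sorin, S. (2024). No-Regret Algorithms in On-Line Learning, Games and Convex Optimization. *Mathematical Programming* 203, 645–686.

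Zinkevich, M. (2003). Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In *International Conference on Machine Learning*.

Zinkevich, M., Riley, P., Bowling, M., and Blum, A. (n.d.). Marginal Best Response, Nash Equilibria, and Iterated Gradient Ascent. Manuscript, Carnegie Mellon University.
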